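\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}

\title{Calibration, Approachability and Regret\\ through one telescoping product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster facing $k$ possible outcomes can be calibrated at rate $\sqrt{k\log(1+n/k)/n}$ on all boxes, and at rate $n^{-1/(k+1)}$ on all Borel sets. These are the principal calibration theorems of Perchet's paper on approachability, regret and calibration. Known proofs rest on the solution of a zero-sum game, a fixed point problem or a variational inequality.

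We replace that step by a telescoping product. The forecaster reweights a tentative forecast by the growth of a potential, repeats this a random number of times, and announces the rounded result. The proof is self-contained, needs no doubling trick, and improves the constants.
\end{abstract}

\subsection*{Introduction}

In sequential forecasting, a player announces at every stage a probability distribution over $k$ outcomes while Nature, who may be hostile, selects the outcome. The player is \textsl{calibrated}, in the sense of Dawid~\cite{Daw}, if the forecasts falling in a given set agree on average with the outcomes that followed them. Foster \& Vohra~\cite{FV98} discovered that a player who randomizes can always achieve this.

Perchet~\cite{Per} organizes calibration and regret minimization around the \textsl{approachability} theory of Blackwell~\cite{Bla}. His paper is partly a survey and does not label one result as its main theorem. We take as our target the two calibration theorems that its introduction singles out. They give explicit strategies, independent of any horizon, whose expected error at stage $n$ is at most
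\begin{itemize}
\item[--] $12\sqrt{2k\log(2n/k)/n}$, uniformly over $\ell_\infty$-balls (Theorem~4.5 of~\cite{Per});
\item[--] $7n^{-1/(k+1)}$, on every Borel set (Theorem~4.4 of~\cite{Per}).
\end{itemize}
These refine results of Rakhlin, Sridharan \& Tewari~\cite{RST} and of Mannor \& Stoltz~\cite{MS}.

\medskip

The difficulty is an exchange of quantifiers. A player who knew the law of the next outcome would simply announce it, but he needs one lottery that works against all outcomes. Hart~\cite{Hart} applies the minimax theorem to the whole game, which gives existence for a fixed horizon. Mannor \& Stoltz~\cite{MS}, Foster \& Hart~\cite{FH21} and Lee, Noarov, Pai \& Roth~\cite{LNPR} apply it at each stage. Perchet uses it for balls, uses invariant measures for Borel sets, and ends both proofs with a doubling trick.

The most economical scheme we know of is the reduction of Farina \& Perdomo~\cite{FP}. It is short, but it calls two subroutines: a no-regret algorithm over the tests, and a solver for expected variational inequalities, which is the ellipsoid method or a second no-regret algorithm. Its error is averaged over the player's randomization, so the bounds above also require a concentration argument uniform over the tests. The forecaster of Fishelson \& Mohri~\cite{FM} needs no solver, but it is designed for large $k$, and its guarantee for fixed $k$ is of order $1/\log n$.

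\bigskip

\textbf{Aims and plan of the paper.}

\noindent We show that the solver, the regret bound and the uniform concentration argument can be replaced by one computation. The factor by which an exponential potential would grow is used, unchanged, to reweight the forecast. Since a probability cannot exceed one, the product of these factors along the iteration is bounded, and this is the estimate that the potential needs.

Section~\ref{S1} turns this observation into an approachability theorem. Section~\ref{S2} deduces the main result, Theorem~\ref{main}, by choosing two grids and two priors. Section~\ref{S3}, which the main proof does not use, recovers further results of~\cite{Per}. Besides the inequalities of Jensen and Markov we only use Hoeffding's lemma, proved in the Appendix.

\medskip

The rates are not new (for $k=2$, the exponent $1/3$ has even been improved~\cite{DDF}), and the ingredients have precedents. Playing a random point of an orbit in place of a fixed point is an idea of Zhang, Anagnostides, Farina \& Sandholm~\cite{ZAFS}. Multiplicative updates against a responding player are how Freund \& Schapire~\cite{FS} prove the minimax theorem; Lemma~\ref{orbit} is the skeleton of their argument. Similar one-stage statements are obtained from the minimax theorem by Vovk \& Shafer~\cite{VS} and, for the logarithmic score, by Foster \& Hart~\cite{FH23}. Exponential potentials with decreasing rates are classical~\cite{CL}, and approachability based on responses appears in Bernstein \& Shimkin~\cite{BS}. Putting a measure on the tests, describing a box by two corners, and the suggestion that the exponential potential also handles Borel sets all come from~\cite{Per}. Tests made of one sign per grid point are standard, see e.g.\ Noarov \& Roth~\cite{NR}. Our contribution is to let the potential itself drive the iteration, and the proof that results.

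\section{Approachability without the minimax theorem}\label{S1}

Throughout, $\Omega$ is a set of $k$ outcomes and $\Delta(\Omega)\subset\R^k$ is the set of distributions over it. An outcome is identified with its Dirac mass.

\subsection{A single stage}

Given any function $W:\Delta(\Omega)\times\Omega\to(0,\infty)$, its \textsl{orbit} starts at the uniform distribution $p^0$ and continues by
\[
p^{j+1}(\omega)=\frac{p^j(\omega)\,W(p^j,\omega)}{\sum_{\omega'}p^j(\omega')\,W(p^j,\omega')}\,.
\]

\begin{lemma}\label{orbit}
If $\sum_\omega p(\omega)W(p,\omega)\le e^c$ for every $p$, then for every $M\ge1$ and every $\omega\in\Omega$,
\[
\frac1M\sum_{j=0}^{M-1}\log W(p^j,\omega)\le c+\frac{\log k}{M}\,.
\]
\end{lemma}

\begin{proof}
Each denominator is at most $e^c$, so $\displaystyle 1\ge p^M(\omega)\ge\frac{e^{-Mc}}{k}\prod_{j=0}^{M-1}W(p^j,\omega)$.
\end{proof}

\subsection{Approaching the negative orthant}

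At stage $n$ the player chooses $a_n$ in some action set, and Nature simultaneously chooses $\omega_n\in\Omega$. The coordinates of the payoff, called \textsl{tests}, form a probability space $(\Theta,\pi)$. Thus $g(a,\omega)$ is a measurable function on $\Theta$, and so is $S_n=\sum_{m\le n}g(a_m,\omega_m)$. We assume that, at every test,
\[
|g(a,\omega)|\le1\qquad\text{and}\qquad|g(a,\omega)-g(a,\omega')|\le1 .
\]
We also assume Blackwell's condition up to an error $\varepsilon_n$: at stage $n$, every $p\in\Delta(\Omega)$ has a \textsl{response} $r_n(p)$ such that, at every test,
\begin{equation}\label{resp}
\sum_\omega p(\omega)\,g(r_n(p),\omega)\le\varepsilon_n .
\end{equation}

\noindent\textbf{The strategy.} Fix positive numbers $\eta_1\ge\eta_2\ge\cdots$ and positive integers $M_n\ge8\log(k)/\eta_n^2$. At stage $n$, form the orbit $(p^j)$ of
\[
W_n(p,\omega)=\frac{\int e^{\eta_nS_{n-1}}\,e^{\eta_n g(r_n(p),\omega)}\,d\pi}{\int e^{\eta_nS_{n-1}}\,d\pi}\,,
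\]
draw $J$ uniformly in $\{0,\dots,M_n-1\}$, and play $a_n=r_n(p^J)$.

\begin{theorem}\label{appr}
Against any strategy of Nature, there are random variables $Y_n$ with $\E[Y_n]=0$ and $\mathbb{P}\big(Y_n>\sqrt{2n\log(1/\delta)}\big)\le\delta$ for all $\delta\in(0,1)$, such that on every play, for all $n\ge1$ and $s\in\R$,
\begin{equation}\label{key}
s\le\frac1{\eta_n}\log\frac1{\pi\{S_n\ge s\}}+\sum_{m=1}^n\Big(\varepsilon_m+\frac{\eta_m}4\Big)+Y_n .
\end{equation}
\end{theorem}

\begin{proof}
Applying \eqref{resp} and Lemma~\ref{hoef} at each test gives $\sum_\omega p(\omega)W_n(p,\omega)\le e^{\eta_n\varepsilon_n+\eta_n^2/8}$. Let $D_n=\eta_n^{-1}\log W_n(p^J,\omega_n)$, which lies in $[-1,1]$. Given the past history $h^{n-1}$, the index $J$ is independent of $\omega_n$. Hence Lemma~\ref{orbit} yields
\[
\E[D_n\,|\,h^{n-1}]\le\varepsilon_n+\frac{\eta_n}8+\frac{\log k}{\eta_nM_n}\le\varepsilon_n+\frac{\eta_n}4 .
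\]
By Jensen's inequality, $\Phi_\eta(S)=\eta^{-1}\log\int e^{\eta S}d\pi$ is nondecreasing in $\eta$. Since $D_n=\Phi_{\eta_n}(S_n)-\Phi_{\eta_n}(S_{n-1})$, induction gives $\Phi_{\eta_n}(S_n)\le D_1+\dots+D_n$. Restricting the integral to $\{S_n\ge s\}$ gives $\Phi_{\eta_n}(S_n)\ge s+\eta_n^{-1}\log\pi\{S_n\ge s\}$. This proves \eqref{key} with
\[
Y_n=\sum_{m=1}^n\big(D_m-\E[D_m\,|\,h^{m-1}]\big).
\]
Finally, Lemma~\ref{hoef} applied conditionally at each stage gives $\E[e^{\lambda Y_n}]\le e^{n\lambda^2/2}$. The tail bound is Markov's inequality with $\lambda=\sqrt{2\log(1/\delta)/n}$.
\end{proof}

\section{From approachability to calibration}\label{S2}

\subsection{The main theorem}

The action of stage $n$ is now a forecast $q_n\in\Delta(\Omega)$. For $F\subset\R^k$, let
\[
Z_n(F)=\sum_{m\le n\,:\ q_m\in F}(\omega_m-q_m),
\]
so that $\|Z_n(F)\|/n$ is the calibration score of $F$ in~\cite{Per}. We write $Z_n(q)$ for $Z_n(\{q\})$, and call \textsl{box} a product of $k$ intervals. We shall bound two scores, both of which lie in $[0,1]$:
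\[
B_n=\frac1n\sup_{F\text{ box}}\|Z_n(F)\|_\infty,\qquad K_n=\frac1{2n}\sum_q\|Z_n(q)\|_1 .
\]

\begin{theorem}\label{main}
Let $k\ge2$. For each of the following bounds, there is an explicit strategy that satisfies it at every stage $n\ge1$ against every strategy of Nature:
\[
\textup{i)}\quad\E[B_n]\le4.5\sqrt{\frac kn\log\Big(1+\frac nk\Big)}\,;\qquad\qquad\textup{ii)}\quad\E[K_n]\le4.6\,n^{-\frac1{k+1}} .
\]
In both cases, with probability at least $1-\delta$, the score exceeds the right-hand side by at most $\sqrt{2\log(1/\delta)/n}$.
\end{theorem}

This contains both theorems of~\cite{Per}. There the last coordinate is dropped, which can only decrease norms and leaves $\ell_\infty$-balls among our boxes. So i) improves Theorem~4.5 for all $n\ge k$. (Some restriction on $n$ is implicit in that theorem, whose bound vanishes at $n=k/2$ and is derived for horizons of at least $2e(k-1)$.)

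Next, a vector $z$ with zero sum has $\|z\|_2\le\|z\|_1/\sqrt2$, so $\sup_F\|Z_n(F)\|_2/n\le\sqrt2K_n$. Since $4.6\sqrt2<7$, part ii) gives Theorem~4.4 and its deviation term $2\sqrt{\log(2/\delta)/n}$, for all Borel sets simultaneously. Taking $\delta=n^{-2}$, the Borel--Cantelli lemma shows that, almost surely, $B_n\to0$ in case i) and $\limsup n^{1/(k+1)}K_n\le4.6$ in case ii).

\medskip

Both parts are instances of Theorem~\ref{appr}. A test $\theta$ assigns an event $\theta_q\subset\Omega$ to each forecast $q$. Writing $z(A)=\sum_{i\in A}z_i$, we set
\[
g(q,\omega)(\theta)=\mathbf{1}\{\omega\in\theta_q\}-q(\theta_q),\qquad\text{so that}\qquad S_n(\theta)=\sum_qZ_n(q)(\theta_q).
\]
The response $q=r_n(p)$ is a point nearest to $p$ in a finite grid $Q_n$, and \eqref{resp} reads $(p-q)(\theta_q)\le\varepsilon_n$. The grids will increase with $n$, so $S_n(\theta)$ depends only on the restriction of $\theta$ to $Q_n$.

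We take for $\eta_n$ the announced rate without its constant. The claims at stage $n$ are trivial when $\eta_n\ge1/4$, so in the estimates we assume $\eta_n<1/4$.

\subsection{The case of boxes}

\noindent\textbf{Proof of i):} Here $\eta_n^2=\log(1+x)/x$ with $x=n/k$. The sequence $\eta_n$ is below $1$ and decreases, while $\sqrt n\,\eta_n$ increases. Hence $\sum_{m\le n}\eta_m\le2n\eta_n$. Also, $\eta_n<1/4$ forces $x>32$.

Let $N$ be the power of two in $[1/\eta_n,2/\eta_n)$, and let $Q_n$ consist of the distributions whose coordinates are multiples of $1/N$. Rounding down partial sums shows that every $p$ is within $\ell_\infty$-distance $1/N$ of $Q_n$.

To draw a test, choose independently and uniformly $u\in[-1,1]^k$, $v\in[0,2]^k$, and a set $A$ among the singletons of $\Omega$ and their complements. Put $\theta_q=A$ if $u\le q\le v$ coordinatewise, and $\theta_q=\emptyset$ otherwise. With $\ell_\infty$-nearest responses, \eqref{resp} holds for $\varepsilon_n=\eta_n$.

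Since $Z_n(F)$ has zero sum and depends only on $F\cap Q_n$, we have $nB_n=Z_n(F^*)(A^*)$ for one of the above sets $A^*$ and some box $F^*=\prod_i[\alpha_i,\beta_i]$ with endpoints in $\{0,1/N,\dots,1\}$. So $S_n(\theta)=nB_n$ whenever $A=A^*$ and, for all $i$, $u_i\in(\alpha_i-1/N,\alpha_i]$ and $v_i\in[\beta_i,\beta_i+1/N)$. This has probability at least $2^{-k}(2N)^{-2k}$. Therefore
\[
\log\frac1{\pi\{S_n\ge nB_n\}}\le k\log(8N^2)\le k\log(32x)\le2k\log(1+x)=2n\eta_n^2 .
\]
By \eqref{key}, $B_n\le\big(2+\tfrac54\cdot2\big)\eta_n+Y_n/n=4.5\,\eta_n+Y_n/n$.\hfill$\blacksquare$

\subsection{The case of Borel sets}

\noindent\textbf{Proof of ii):} Here $\eta_n=n^{-1/(k+1)}$, so $\sum_{m\le n}\eta_m\le\frac32n\eta_n$ and $n\eta_n^2=\eta_n^{-(k-1)}$. We use the distance $\frac12\|p-q\|_1=\max_A(p-q)(A)$, for which $\Delta(\Omega)$ has diameter one.

A set of forecasts with mutual distances larger than $\varepsilon$ has at most $(1+1/\varepsilon)^{k-1}$ points. Indeed, the translates $q+\varepsilon\Delta(\Omega)$ are disjoint and lie in $(1+\varepsilon)\Delta(\Omega)$, and one compares volumes. Starting from $Q_0=\emptyset$, extend $Q_{n-1}$ to a maximal set $Q_n$ with mutual distances larger than $2\eta_n$. By maximality, \eqref{resp} holds for $\varepsilon_n=2\eta_n$. For $\eta_n<1/4$ we have $|Q_n|\le(3/(4\eta_n))^{k-1}$.

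To draw a test, let the $\theta_q$, for $q\in\bigcup_nQ_n$, be independent uniform subsets of $\Omega$. Then $S_n(\theta)=nK_n$ whenever $\theta_q=\{i:Z_n(q)_i>0\}$ for all $q\in Q_n$. This has probability $2^{-k|Q_n|}$. Since $k(3/4)^{k-1}\le27/16$,
\[
\log\frac1{\pi\{S_n\ge nK_n\}}\le k|Q_n|\log2\le1.2\,n\eta_n^2 .
\]
By \eqref{key}, $K_n\le\big(1.2+\tfrac94\cdot\tfrac32\big)\eta_n+Y_n/n\le4.6\,\eta_n+Y_n/n$.\hfill$\blacksquare$

\begin{remark}
In both cases the integrals defining $W_n$ are finite sums. In the second they factorize, and one step of the orbit is
\[
p^{j+1}(\omega)\ \propto\ p^j(\omega)\,\frac{1+e^{\eta_n(y_\omega+1)}}{1+e^{\eta_ny_\omega}}\,,\qquad\text{where } q=r_n(p^j)\text{ and }y=Z_{n-1}(q)-q .
\]
\end{remark}

\section{Further implications}\label{S3}

We recover three more results of~\cite{Per}, still without a minimax or fixed point theorem. In the first and third, the player remembers some auxiliary draws. Conditioning on the observed history turns this into a behavioral strategy with the same law of play.

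\subsection{Finite calibration at a rate independent of $\varepsilon$}

The next statement gives Proposition~4.5 of~\cite{Per}, with $3^{k-1}$ in place of $2k^k$. We use a quadratic potential, as in~\cite{FH21}. In this subsection the Euclidean structure is that of the first $k-1$ coordinates, and $N_n(F)$ is the number of stages $m\le n$ with $q_m\in F$.

\begin{proposition}
For every $\varepsilon>0$, there is a strategy with forecasts in a finite grid $Q$ such that, against any strategy of Nature and with $F$ ranging over the closed balls of radius $\varepsilon$,
\[
\E\Big[\max_{q\in Q}\big(\|Z_n(q)\|-\varepsilon N_n(q)\big)\Big]\le\sqrt n,\qquad
\E\Big[\sup_F\big(\|Z_n(F)\|-\varepsilon N_n(F)\big)\Big]\le\sqrt{3^{k-1}n}\,.
\]
\end{proposition}

\begin{proof}
Let $Q\subset\Delta(\Omega)$ be maximal with mutual distances larger than $\varepsilon$, and let $r(p)\in Q$ be nearest to $p$. The player draws some $p_n$ and announces $q_n=r(p_n)$. Put $X_n(q)=\sum_{m\le n:\,q_m=q}(\omega_m-p_m)$ and $V_n=\sum_q\|X_n(q)\|^2$. Then $V_n-V_{n-1}=G(p_n,\omega_n)$, where
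\[
G(p,\omega)=2\langle X_{n-1}(r(p)),\omega-p\rangle+\|\omega-p\|^2,\qquad|G|\le4n,\qquad\sum_\omega p(\omega)G(p,\omega)\le1-\frac1k .
\]
Let $p_n$ be uniform over the first $M$ terms of the orbit of $e^{\lambda G}$. By Lemmas~\ref{orbit} and~\ref{hoef}, the expected increment of $V_n$ is at most $1-1/k+8\lambda n^2+\log(k)/(\lambda M)$. This is at most $1$ for $\lambda=1/(16kn^2)$ and $M\ge2k\log(k)/\lambda$, so $\E[V_n]\le n$.

If $F$ contains $\gamma$ points of $Q$, then $\|Z_n(F)\|-\varepsilon N_n(F)\le\sum_{q\in F\cap Q}\|X_n(q)\|\le\sqrt{\gamma V_n}$. For a ball of radius $\varepsilon$, comparing volumes gives $\gamma\le3^{k-1}$.
\end{proof}

\subsection{From approachability to regret}

Let $\cA$ be a compact metric space and $\cU$ an equicontinuous family of maps from $\cA$ to $[0,1]$. The player chooses $a_n\in\cA$ and Nature chooses $U_n\in\cU$. Theorem~4.2 of~\cite{Per} (see also Stoltz \& Lugosi~\cite{SL}) gives a strategy with no regret against each continuous $\phi:\cA\to\cA$. Theorem~\ref{appr} handles all maps at once.

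\begin{proposition}
There is a strategy such that, against any strategy of Nature, almost surely,
\[
\limsup_{n\to\infty}\ \sup_{\phi:\cA\to\cA}\ \frac1n\sum_{m=1}^n\big(U_m(\phi(a_m))-U_m(a_m)\big)\le0 .
\]
\end{proposition}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $\cU$ has a finite $1/n$-net $\Omega_n\subset\cU$ for the uniform norm. Let $\omega_n\in\Omega_n$ be nearest to $U_n$. The proof of Theorem~\ref{appr} is unchanged if the outcome set depends on the stage, with $k=|\Omega_n|$ in the definition of $M_n$.

Take a dense sequence $(x_i)_{i\ge1}$ in $\cA$, and let $t_n=\lceil n^{1/5}\rceil$ and $\eta_n=n^{-1/2}$. By compactness and equicontinuity, there are numbers $\varepsilon_n\to0$ such that each $a\in\cA$ has a \textsl{proxy} $i\le t_n$ with $\sup_U|U(a)-U(x_i)|\le\varepsilon_n$. Action $i$ means playing $x_i$. A test is a sequence of independent integers $\theta(i)$, equal to $j\ge1$ with probability $2^{-j}$, and
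\[
g(i,\omega)(\theta)=\tfrac12\big(\omega(x_{\theta(i)})-\omega(x_i)\big).
\]
Condition \eqref{resp} holds when $r_n(p)$ maximizes $\sum_\omega p(\omega)\,\omega(x_i)$ over $i\le t_n$.

Given $\phi$ and $n$, let $\theta(i)$ be a proxy of $\phi(x_i)$ for each $i\le t_n$. The cumulative regret against $\phi$ is at most $2S_n(\theta)+n\varepsilon_n+\sum_{m\le n}2/m$. These $t_n$ values determine $S_n(\theta)$ and have probability at least $2^{-t_n^2}$. So \eqref{key} gives $S_n(\theta)\le t_n^2\sqrt n+o(n)+Y_n$, uniformly in $\phi$. Finally, $t_n^2\sqrt n=o(n)$, and $\limsup Y_n/n\le0$ almost surely by the Borel--Cantelli lemma.
\end{proof}

\subsection{From calibration back to approachability}

Responding to calibrated forecasts, as in~\cite{FV97,Per}, gives the sufficiency of Blackwell's condition in any normed space (Theorems~1.3 and~1.7 of~\cite{Per}).

\begin{proposition}
Let $\cA$ be finite and let $f$ map $\cA\times\Omega$ to a normed space, extended bilinearly. Let $C$ be closed and convex. If every $q\in\Delta(\Omega)$ has some $x(q)\in\Delta(\cA)$ with $f(x(q),q)\in C$, then $C$ is approachable.
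\end{proposition}

\begin{proof}
Generate $q_m$ by Theorem~\ref{main}~ii) and draw $a_m$ from $x(q_m)$. The average of the $f(x(q_m),q_m)$ belongs to $C$. It is within $2K_n\max\|f\|$ of the average of the $f(x(q_m),\omega_m)$, which differs from the average payoff by
\[
\sum_{a,\omega}f(a,\omega)\,\frac1n\sum_{m=1}^n\big(\mathbf{1}\{a_m=a\}-x(q_m)(a)\big)\mathbf{1}\{\omega_m=\omega\}.
\]
The inner sums are martingales with increments in $[-1,1]$, so they and their opposites obey the same tail bound as $Y_n$. Hence, for each $\varepsilon>0$, the probability that the average payoff is farther than $\varepsilon$ from $C$ has a bound that is summable in $n$ and independent of Nature's strategy.
\end{proof}

\section{Appendix}

\begin{lemma}[Hoeffding~\cite{Hoe}]\label{hoef}
If $X$ takes values in an interval of length $\ell$, then $\E[e^{\lambda X}]\le e^{\lambda\E[X]+\lambda^2\ell^2/8}$ for every $\lambda\in\R$.
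\end{lemma}

\begin{proof}
The function $\psi(\lambda)=\log\E[e^{\lambda X}]$ has $\psi(0)=0$ and $\psi'(0)=\E[X]$. Its second derivative is the variance of $X$ under the law reweighted by $e^{\lambda X}$. This is at most $\ell^2/4$, because $X$ stays within $\ell/2$ of the midpoint of the interval. Taylor's formula concludes.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BS} A.~Bernstein and N.~Shimkin. Response-based approachability with applications to generalized no-regret problems. \emph{J. Mach. Learn. Res.} 16, 2015.

\bibitem{Bla} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.

\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{DDF} Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. arXiv:2406.13668.

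\bibitem{Daw} A.~P. Dawid. The well-calibrated Bayesian. \emph{J. Amer. Statist. Assoc.} 77, 1982.

\bibitem{FP} G.~Farina and J.~C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592.

\bibitem{FM} M.~Fishelson and M.~Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.

\bibitem{FH21} D.~P. Foster and S.~Hart. Forecast hedging and calibration. \emph{J. Polit. Econ.} 129, 2021.

\bibitem{FH23} D.~P. Foster and S.~Hart. ``Calibeating'': beating forecasters at their own game. arXiv:2209.04892.

\bibitem{FV97} D.~P. Foster and R.~V. Vohra. Calibrated learning and correlated equilibrium. \emph{Games Econom. Behav.} 21, 1997.

\bibitem{FV98} D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika} 85, 1998.

\bibitem{FS} Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econom. Behav.} 29, 1999.

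\bibitem{Hart} S.~Hart. Calibrated forecasts: the minimax proof. arXiv:2209.05863.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{LNPR} D.~Lee, G.~Noarov, M.~Pai and A.~Roth. Online minimax multiobjective optimization: multicalibeating and other applications. arXiv:2108.03837.

\bibitem{MS} S.~Mannor and G.~Stoltz. A geometric proof of calibration. \emph{Math. Oper. Res.} 35, 2010.

\bibitem{NR} G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

\bibitem{Per} V.~Perchet. Approachability, regret and calibration: implications and equivalences. \emph{J. Dyn. Games} 1, 2014. Statement numbers refer to the arXiv version of January 2013.

\bibitem{RST} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning: beyond regret. arXiv:1011.3168.

\bibitem{SL} G.~Stoltz and G.~Lugosi. Learning correlated equilibria in games with compact sets of strategies. \emph{Games Econom. Behav.} 59, 2007.

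\bibitem{VS} V.~Vovk and G.~Shafer. Good randomized sequential probability forecasting is always possible. \emph{J. Roy. Statist. Soc. B} 67, 2005.

\bibitem{ZAFS} B.~H. Zhang, I.~Anagnostides, G.~Farina and T.~Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. arXiv:2402.09670.

\end{thebibliography}
\end{document}
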